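\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand\R{\mathbb{R}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\p{\bm{p}}
\newcommand\g{\bm{g}}
\newcommand\e{\bm{e}}
\renewcommand\v{\bm{v}}
\renewcommand\d{\bm{d}}
\newcommand\bz{\bm{0}}
\newcommand\one{\mathbf{1}}
\newcommand\F{\mathcal{F}}
\newcommand\eps{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}

\title{The conjugate gradient iteration count governs the variation of a positive definite Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S\subset(0,\infty)$ be compact, with least element $\ell$ and greatest element $\kappa\ell$. Let $k$ be the number of conjugate gradient (CG) iterations that suffice to halve the energy-norm error on every quadratic with spectrum in $S$. This number can be far below $\sqrt\kappa$. We ask whether the advantage survives for a function $f$ on $\R^n$ whose Hessian is $M$-Lipschitz and has its eigenvalues in $S$ at every point. Nothing is assumed about the eigenvectors.

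Our main result is that $k$ also controls how far $f$ is from being quadratic. If $\Vert\x-\y\Vert\le R$, then
$$\nabla^2f(\y)\preceq\Lambda^{C\log(2k)}\,\nabla^2f(\x),\qquad \Lambda=\log\bigl(16\kappa(1+MR/\ell)\bigr).$$
The constant $C$ is absolute: it depends neither on $n$ nor on the number of components of $S$. A family of examples shows that, as a function of $k$ and $\Lambda$, the bound is sharp up to the value of $C$.

Consequently, $(2k)^{O(\log\Lambda)}\log(1/\eps)$ gradient evaluations reduce the objective gap by a factor $\eps$ from any starting point $\x_0$, where $R=\sqrt\kappa\Vert\nabla f(\x_0)\Vert/\ell$. The exponent is doubly logarithmic in the data. If $S$ consists of sufficiently tight clusters, with a bounded number per octave but any number in total, then $O(k\log(1/\eps))$ evaluations suffice.
\end{abstract}

\section{Conjugate gradient bounds for nonquadratic functions}

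Suppose that $f:\R^n\to\R$ is $\ell$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\ell$. Accelerated gradient \cite{Nesterov} and geometric descent \cite{BLS} reduce $f(\x)-f(\x^*)$ by a constant factor in $O(\sqrt\kappa)$ iterations. On a quadratic, the CG method of Hestenes and Stiefel \cite{HS} obeys a finer bound. For a nonempty compact set $S\subset(0,\infty)$, define
\begin{equation}
k=k(S)=\min\Bigl\{\deg P:\ P\mbox{ a polynomial},\ P(0)=1,\ \max_{s\in S}|P(s)|\le\tfrac12\Bigr\}.
\label{eq:k}
\end{equation}
If the eigenvalues lie in $S$, then $k$ steps of CG halve the energy-norm error. Nemirovsky \cite{Nemirovsky} showed that, in high enough dimension, every deterministic first-order method needs $\Omega(k)$ evaluations to do so for all such quadratics. Clusters and gaps can make $k$ much smaller than $\sqrt\kappa$ \cite{AL,DTT}.

Karimi and Vavasis \cite{KV} found a potential common to the three methods and used it to safeguard a nonlinear CG method. Their motivation was that this dependence on eigenvalues should carry over to nonquadratic problems. They left open the problem of proving an improved bound for ``nearly quadratic'' functions.

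Several partial answers are known. Near the minimizer, one can argue by perturbation from the quadratic case \cite{Daniel,Cohen,Goujaud}. The closest global result is due to Kelner et al.\ \cite{Kelner}. They treat sums of functions acting on fixed, mutually orthogonal subspaces. Their bound is the product of the square roots of the individual condition numbers, with a logarithmic factor for each gap. Liu et al.\ \cite{Liu} exploit eigenvalue decay, at a cost that is polynomial in the Lipschitz constant of the Hessian. Su, Zhang and Zhao \cite{Su} study stationary points when the Hessian spectrum lies in one negative and one positive interval.

We allow an arbitrary compact $S\subset(0,\infty)$ and eigenvectors that change from point to point. Let $\ell=\min S$, $L=\max S$ and $M>0$. Let $\F(S,M)$ consist of all $f\in C^2(\R^n)$, $n\ge1$, whose Hessian $H=\nabla^2f$ satisfies
$$\mathop{\rm spec}H(\x)\subset S,\qquad \Vert H(\x)-H(\y)\Vert\le M\Vert\x-\y\Vert\qquad\mbox{for all }\x,\y\in\R^n.$$
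Given $R\ge0$, we seek a factor $K\ge1$ such that
\begin{equation}
H(\y)\preceq K\,H(\x)\quad\mbox{whenever }\Vert\x-\y\Vert\le R.
\label{eq:stable}
\end{equation}
Karimireddy, Stich and Jaggi \cite{KSJ} showed that a condition of this kind gives global linear convergence of Newton's method. The evident choices are $K=\kappa$ and $K=1+MR/\ell$. In our bounds these quantities enter only through
$$\Lambda=\log\bigl(16\kappa(1+MR/\ell)\bigr).$$
We prove the following.
\begin{enumerate}
\item For every $S$ and every $f\in\F(S,M)$, \eqref{eq:stable} holds with $K=\Lambda^{C\log(2k)}$, where $C$ is an absolute constant (Theorem~\ref{thm:main}).
\item No bound in terms of $k$ and $\Lambda$ can replace $C$ by a quantity tending to zero (Theorem~\ref{thm:sharp}).
\item Truncated Newton--CG reduces the objective gap by a factor $\eps$ with $(2k)^{O(\log\Lambda)}\log(1/\eps)$ gradients and Hessian--vector products, storing a constant number of vectors. If $S$ and $M$ are known, gradients alone suffice (Theorem~\ref{thm:alg}).
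\end{enumerate}
Thus near-quadratic behavior need not be assumed separately. It follows from the same property of $S$ that makes CG fast. For example, if $k$ is polylogarithmic and $MR/\ell$ is polynomial in $\kappa$, then a constant-factor reduction costs $\exp(O((\log\log\kappa)^2))$ gradients instead of $\sqrt\kappa$.

The general bound is informative only when $\log k\cdot\log\Lambda$ is small compared with $\log\kappa$, and the constants are very large. For a few wide clusters with fixed eigenspaces, the method of \cite{Kelner} has a better guarantee than ours. We do not analyze the particular hybrid of \cite{KV}.

No inequality like \eqref{eq:stable}, beyond $K=\kappa$, holds for arbitrary matrices with spectrum in $S$, so the proof must use the fact that $H$ is a derivative. This fact enters through two lemmas in Section~\ref{sec:prelim}. Section~\ref{sec:thin} shows that the resolvent $(H+\lambda)^{-1}$ is nearly constant when $S$ is thin, in the sense of logarithmic capacity, at the scale $\lambda$. Section~\ref{sec:potential} combines the scales by means of a potential that at most doubles at each of the other scales. Section~\ref{sec:cg} counts those other scales using the zeros of the polynomial in \eqref{eq:k}. The examples are in Section~\ref{sec:sharp} and the algorithm is in Section~\ref{sec:alg}.

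\section{Notation}

Norms are Euclidean or spectral, and $B(r)$ is the closed ball of radius $r$ about $\bz$. A scalar added to a matrix stands for that multiple of the identity. Logarithms are natural unless a base is shown, and $\log^+t=\max(\log t,0)$. The letter $C$ denotes an absolute constant that may change from line to line.

Rescaling $f$ and its argument replaces $(S,M,R)$ by $(S/\ell,1,MR/\ell)$ and leaves $k$, $\kappa$ and $\Lambda$ unchanged. Hence in Sections~\ref{sec:thin}--\ref{sec:cg} we assume in all proofs that $\ell=M=1$, so that $1\in S\subset[1,\kappa]$.

For any $\varphi:S\to\R$, the matrix $\varphi(H(\x))$ is defined by applying $\varphi$ to the eigenvalues. Put
$$\Lambda(\x)=\log\bigl(16\kappa(1+\Vert\x\Vert)\bigr)\ge2,\qquad
[\varphi]=\sup_{\x}\frac{\Vert\varphi(H(\x))-\varphi(H(\bz))\Vert}{\Lambda(\x)^2}.$$
This is a seminorm, and $[\varphi]\le\sup_S|\varphi|$. For indicator functions, the identity $\one_{I\setminus J}=\one_I(1-\one_J)$ gives $[\one_{I\setminus J}]\le[\one_I]+[\one_J]$.

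For a finitely supported measure $\nu$ on $\R$ and $\rho>0$, define
\begin{equation}
U_{\nu,\rho}(t)=\int\log^+\frac{\rho}{|t-\theta|}\,d\nu(\theta)
=\int_0^\rho\nu([t-\xi,t+\xi])\,\frac{d\xi}{\xi}\ \in[0,\infty].
\label{eq:U}
\end{equation}

\section{Preliminary lemmas}
\label{sec:prelim}

The first lemma is a form of John's principle that a map with small strain can rotate only slowly \cite{John61,John68}. We prove it because we need a version that is independent of the dimension.

\begin{lemma}
\label{lem:john}
Let $0<d\le1\le b$, $0<\eta\le1/2$, $\x\in\R^n$ and $D\ge3b^2(1+\Vert\x\Vert)/(d^2\eta)$. Let $\Phi_\pm:\R^n\to\R^n$ vanish at $\bz$ and have $1$-Lipschitz Jacobians. Suppose that on $B(D)$ the singular values of $\Phi_\pm'$ lie in $[d,b]$, and those of $W=\Phi_+'(\Phi_-')^{-1}$ lie in $[1-\eta,1+\eta]$. Then
$$\Vert W(\x)-W(\bz)\Vert\le C\sqrt\eta\,\log D.$$
\end{lemma}

\begin{proof}
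For $\Vert\z\Vert<dD$, the solution of $\dot\y=\Phi_\pm'(\y)^{-1}\z$, $\y(0)=\bz$, stays in the interior of $B(D)$ up to time $1$. Its endpoint $\Psi_\pm(\z)$ is a continuous right inverse of $\Phi_\pm$. By the inverse function theorem, $\Psi_\pm$ is $C^1$ and $(1/d)$-Lipschitz. Moreover $\Psi_\pm(\Phi_\pm(\y))=\y$ for $\Vert\y\Vert<dD/b$, since the set where this holds is nonempty, open and closed in that ball.

The map $V=\Phi_+\circ\Psi_-$ has Jacobian $W\circ\Psi_-$ and is $(1+\eta)$-Lipschitz. On $\Vert\z\Vert<d^2D/b$ it has the left inverse $\Phi_-\circ\Psi_+$, which is $(1-\eta)^{-1}$-Lipschitz. So on this ball $V$ changes distances by factors in $[1-\eta,1+\eta]$.

Fix a unit vector $\v$ and let $T=b(1+\Vert\x\Vert)/\eta$. For $\z\in\{\bz,\Phi_-(\x)\}$ and $0<t\le T$, the point $\z+t\v$ lies in that ball. Define $\bm q_{\z}(t)=(V(\z+t\v)-V(\z))/t$. For $2t\le T$, the parallelogram law gives
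$$\Vert V(\z+2t\v)-2V(\z+t\v)+V(\z)\Vert^2\le4(1+\eta)^2t^2-4(1-\eta)^2t^2=16\eta t^2.$$
Hence $\Vert\bm q_{\z}(2t)-\bm q_{\z}(t)\Vert\le2\sqrt\eta$.

At $t=T$ the two quotients differ by at most $3\Vert\Phi_-(\x)\Vert/T\le3\eta$. The Jacobian of $V$ is $(2b/d^3)$-Lipschitz, so for $t\le\eta d^3/b$ the quotients are within $2\eta$ of $W(\bz)\v$ and $W(\x)\v$, respectively. At most $C\log D$ halvings lead from $T$ to such a $t$.
\end{proof}

The second lemma bounds a mixed second derivative by two pure ones. Its dyadic argument is the classical one for Zygmund's class \cite{Zygmund}.

\begin{lemma}
\label{lem:mixed}
Let $F\in C^2(\R^n)$ have a $1$-Lipschitz Hessian of norm at most $1$. Let $\Vert\v\Vert,\Vert\p\Vert\le1$, $0<\eta\le1$ and $T\ge(1+\Vert\z\Vert)/\eta$. If each of $\v^T\nabla^2F\,\v$ and $\p^T\nabla^2F\,\p$ varies by at most $\eta$ on $B(3T)$, then
$$\bigl|\v^T(\nabla^2F(\z)-\nabla^2F(\bz))\p\bigr|\le C\eta\log(2T/\eta).$$
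\end{lemma}

\begin{proof}
For $\y\in\{\bz,\z\}$, put $\phi(\alpha,\beta)=F(\y+\alpha\v+\beta\p)$ and
$$m_{\y}(t)=t^{-2}\bigl(\phi(t,t)-\phi(t,0)-\phi(0,t)+\phi(0,0)\bigr).$$
This is the mean of $\phi_{\alpha\beta}$ over $[0,t]^2$, so it is within $2t$ of $\v^T\nabla^2F(\y)\p$. Since $\nabla F$ is $1$-Lipschitz, $|m_{\z}(T)-m_{\bz}(T)|\le2\Vert\z\Vert/T\le2\eta$.

Let $2t\le T$. Subtract multiples of $\alpha^2$ and $\beta^2$ from $\phi$ so that $|\phi_{\alpha\alpha}|,|\phi_{\beta\beta}|\le\eta$ on $[0,2t]^2$. Then subtract the bilinear interpolant at the four corners. Neither operation changes $m_{\y}(t)-m_{\y}(2t)$. The error bound for linear interpolation, applied in each variable, now gives $|\phi|\le\eta t^2$ on the square. Thus $|m_{\y}(t)-m_{\y}(2t)|\le3\eta$. Halve $T$ until it is at most $\eta$ and add these inequalities.
\end{proof}

\section{Analysis of a thin part of the spectrum}
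\label{sec:thin}

Lemma~\ref{lem:john} implies that the eigenspace of a narrow, isolated cluster moves very little. In a general thin set, a cluster need not be isolated. The next lemma replaces isolation by the assumption that the neighboring eigenspaces are already known to move very little.

\begin{lemma}
\label{lem:annulus}
Let $0\le s\le\kappa$ and $0<r\le\min(a,\kappa)$, and let $\nu$ be a probability measure. Put $X=\{t\in S:r\le|t-s|\le a\}$. Suppose every point of $X$ is interior to a closed interval $J$ of length at most $r$ with $[\one_J]\le\nu(J)\,r/(4a)$. Then there is a closed interval $I$ with $[s-a,s+a]\subset I\subset[s-2a,s+2a]$ and
\begin{equation}
[\one_I]\le C(r/a)^{1/4}\bigl(1+\log(a/r)+\log^+(1/r)\bigr)^2.
\label{eq:annulus}
\end{equation}
Furthermore, there are finitely many disjoint sets $E_i\subset I$ and points $s_i\in X$ such that $\sum_i[\one_{E_i}]\le r/a$, $|t-s_i|\le r$ on $E_i$, and $|t-s|<r$ on $(S\cap I)\setminus\bigcup_iE_i$.
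\end{lemma}

\begin{proof}
By compactness, finitely many of the intervals cover $X$. Take a minimal such family $J_1,J_2,\ldots$, ordered from left to right, and choose $s_i\in X\cap J_i$. By minimality only consecutive members can meet, so $\sum_i\nu(J_i)\le2$. Set $E_i=J_i\setminus J_{i-1}$, with $J_0=\emptyset$, and $I=[s-a,s+a]\cup\bigcup_iJ_i$. All claims other than \eqref{eq:annulus} follow.

Define
$$\varphi=\sum_i(s_i-s)\one_{E_i},\qquad \psi(t)=t-s-\varphi(t).$$
Then $|\varphi|\le a$ and $[\varphi]\le r$. Also $|\psi|\le r$ on $S\cap I$, and $|\psi|>a$ on $S\setminus I$.

Fix $\x$ and put
$$\beta=\Lambda(\x)+\log(a/r)+\log^+(1/r),\quad D=e^{3\beta},\quad\eta=6\beta\sqrt{r/a},\quad c=\eta a.$$
It suffices to prove
\begin{equation}
\Vert\one_I(H(\x))-\one_I(H(\bz))\Vert\le C\sqrt\eta\,\beta.
\label{eq:goal}
\end{equation}
This is trivial if $\eta>1/20$, so assume $\eta\le1/20$.

The symmetric matrix $G(\y)=H(\y)-s-\varphi(H(\bz))$ is a Hessian, because it differs from $H$ by a constant matrix. On $B(D)$ we have $\Lambda(\y)\le5\beta$, and hence
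$$\Vert G(\y)-\psi(H(\y))\Vert\le25\beta^2r\le\eta c-r.$$
On this ball, therefore, every eigenvalue $t$ of $G$ or of $\psi(H)$ satisfies $|t|\le\eta c$ or $|t|\ge a/2$. In both cases $|t\pm c|\ge c/2$. The ratio $(t+c)/(t-c)$ is within $5\eta$ of $-1$ in the first case and of $1$ in the second.

Apply Lemma~\ref{lem:john} to the maps with Jacobians $G\pm c$, using $5\eta$ in place of $\eta$, $d=\min(1,r)/2$ and $b=4\kappa a/r$. Its condition on $D$ holds because $\eta\ge r/a$. For $W=1+2c(G-c)^{-1}$ we obtain
$$\Vert W(\x)-W(\bz)\Vert\le C\sqrt\eta\,\beta.$$
By the resolvent identity, replacing $G$ by $\psi(H)$ changes $W$ by at most $2c\cdot\eta c\cdot4/c^2=8\eta$. So $W$ is within $13\eta$ of $1-2\cdot\one_I(H)$ on $B(D)$, and \eqref{eq:goal} follows.
\end{proof}

We now apply this lemma recursively. Each point of a thin set is surrounded by an annulus in which the set is much thinner still, and the gain pays for the fourth root in \eqref{eq:annulus}.

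\begin{lemma}
\label{lem:induct}
There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$, $e^{-A}\le\rho\le\kappa$ and $s\in S$. Let $\nu$ be a finitely supported probability measure with $U_{\nu,\rho}(t)\ge A$ for all $t\in S\cap[s-\rho,s+\rho]$. Then $s$ is interior to a closed interval $I$ of length at most $\rho$ such that
$$[\one_I]\le e^{-A/2^{15}}\,\nu(I).$$
\end{lemma}

\begin{proof}
We use strong induction on the number of atoms of $\nu$.

First we choose an annulus. Let $\mu(\tau)=\nu([s-\rho e^{-\tau},s+\rho e^{-\tau}])$. This function is nonincreasing and at most $1$, and $\int_0^\infty\mu\ge A$ by \eqref{eq:U}. Choose $u^*$ with $\int_0^{u^*}\mu=A/4$. Then $u^*\ge A/4$, and $\mu(\tau)\le A/(4\tau)$ for $0<\tau\le u^*$. There is a $u\in[A/16,u^*]$ with $\mu(u)\ge u^{-2}$, since otherwise $A/4\le A/16+16/A$.

Divide $[u/2,u]$ into $128$ intervals of length $w=u/256$. One of them, say $[\tau_0,\tau_0+w]$, satisfies
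$$\Delta:=\mu(\tau_0)-\mu(\tau_0+w)\le\frac{\mu(u/2)}{128}\le\frac{A}{256u}.$$
Set
$$a=\rho e^{-\tau_0}/4,\qquad r=2\rho e^{-\tau_0-w},\qquad\rho'=r/4.$$
Then $r/a=8e^{-w}\le1$ if $A_0$ is large. Let $\nu'$ be the restriction of $\nu$ to $\{\theta:r/2<|\theta-s|\le4a\}$. It has mass $\Delta$. It has fewer atoms than $\nu$, because $\mu(\tau_0+w)\ge\mu(u)>0$.

Next we show that $S$ is thinner in the annulus. Let $X$ be as in Lemma~\ref{lem:annulus}, let $s'\in X$, and let $t\in S$ satisfy $|t-s'|\le\rho'$. Then $|t-s|\le2a\le\rho$, so $U_{\nu,\rho}(t)\ge A$. Split the second integral in \eqref{eq:U} into three ranges.
\begin{itemize}
\item For $2a\le\xi\le\rho$ we have $[t-\xi,t+\xi]\subset[s-2\xi,s+2\xi]$. This range contributes at most $\log2+\int_0^{\tau_0}\mu\le1+A/4$.
\item The range $\rho'\le\xi\le2a$ contributes at most $\mu(\tau_0)\log(2a/\rho')=\mu(\tau_0)w\le A/512$.
\item The range $\xi<\rho'$ involves only atoms of $\nu'$, and contributes $U_{\nu',\rho'}(t)$.
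\end{itemize}
It follows that $U_{\nu',\rho'}(t)\ge A/2$.

If $\Delta=0$, this shows that $X$ is empty, and the hypothesis of Lemma~\ref{lem:annulus} holds vacuously. This case includes the base of the induction. If $\Delta>0$, then $U_{\nu'/\Delta,\rho'}(t)\ge A':=128u$. We have $A'\ge A_0$ and $\kappa\ge\rho'\ge e^{-A-u-1}\ge e^{-A'}$. So the induction hypothesis applies at every $s'\in X$ with the data $A',\rho',\nu'/\Delta$. Since $e^{-A'/2^{15}}=e^{-w}\le r/(4a)$, the hypothesis of Lemma~\ref{lem:annulus} again holds.

That lemma gives an interval $I\supset[s-a,s+a]$ of length at most $4a\le\rho$. Since $\log^+(1/r)\le A+u\le17u$, it satisfies
$$[\one_I]\le Cu^2e^{-u/1024}\le u^{-2}e^{-u/2048}\le\nu(I)\,e^{-A/2^{15}}.$$
The constant $C$ comes only from Lemma~\ref{lem:annulus}, so the middle inequality holds for all $u\ge A_0/16$ when $A_0$ is a large absolute constant. The last inequality uses $\nu(I)\ge\mu(u)\ge u^{-2}$ and $u\ge A/16$.
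\end{proof}

Fix a large parameter $Q$. Call $\lambda\in[1,2\kappa]$ {\em light} if some finitely supported probability measure $\nu$ satisfies
\begin{equation}
U_{\nu,\lambda/(2Q)}(t)\ge2^{17}\log Q\quad\mbox{for all }t\in S\cap[\lambda/(2Q),\,2\lambda Q].
\label{eq:light}
\end{equation}
Otherwise call $\lambda$ {\em heavy}. In particular, $\lambda$ is light if this intersection is empty.

\begin{lemma}
\label{lem:light}
If $Q$ exceeds an absolute constant and $\lambda$ is light, then for all $\x$,
$$\lambda\bigl\Vert(H(\x)+\lambda)^{-1}-(H(\bz)+\lambda)^{-1}\bigr\Vert\le Q^{-1/3}\Lambda(\x)^2.$$
\end{lemma}

\begin{proof}
Take $s=0$, $r=\lambda/Q$ and $a=\lambda Q$ in Lemma~\ref{lem:annulus}. Its hypothesis follows from Lemma~\ref{lem:induct} with $\rho=r/2$ and $A=2^{17}\log Q$, because $e^{-A/2^{15}}=Q^{-4}\le r/(4a)$.

On $S$, the function $\varphi(t)=\lambda/(t+\lambda)$ is within $1/Q$ of $\one_I+\sum_i(\varphi(s_i)-1)\one_{E_i}$. Hence
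$$[\varphi]\le Q^{-1}+CQ^{-1/2}\log^2Q+Q^{-2}\le Q^{-1/3}.$$
\end{proof}

\section{A potential governing the Hessian}
\label{sec:potential}

Lemma~\ref{lem:light} does not by itself yield \eqref{eq:stable}, even when every $\lambda$ is light. A rotation by a small angle $\alpha$ between the extreme eigenvectors changes each scaled resolvent by $O(\alpha)$, yet it forces $K$ to be of order $\alpha^2\kappa$. We exclude such rotations with Lemma~\ref{lem:mixed}.

Let $N=\lceil\log_2\kappa\rceil\le2\Lambda$. Let $Q$ be the least power of two with $Q\ge\Lambda^{C_0}$, where $C_0$ is an absolute constant chosen in the next proof. Let $h$ be the number of heavy values among $2^1,\ldots,2^N$.

\begin{theorem}
\label{thm:heavy}
Every $f\in\F(S,M)$ satisfies \eqref{eq:stable} with $K=30\cdot2^h$.
\end{theorem}

\begin{proof}
By translation and inversion, it suffices to show that $H(\x)^{-1}\preceq KH(\bz)^{-1}$ for $\Vert\x\Vert\le R$. Fix a unit vector $\p$. Let $\theta=\Lambda^{-C_1}$, where $C_1\ge1$ is chosen below, and let $\eta=\theta/(3\kappa)$. Define radii by
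$$\rho_0=R,\qquad\rho_j=3(1+3\kappa\rho_{j-1})/\eta.$$
For $j\le N$, both $\log(\rho_j/\eta)$ and $\sup_{B(\rho_j)}\Lambda(\cdot)$ are at most $CC_1\Lambda^2$. The potential is
$$u_j=\max_{\x\in B(\rho_j)}\p^TG_j(\x)\p,\qquad G_j(\x)=(H(\x)+2^j)^{-1}.$$

Let $1\le j\le N$ and write $\lambda=2^j$. Comparing eigenvalues gives
\begin{equation}
G_{j-1}\preceq2G_j,\qquad\tfrac12\lambda G_j^2\preceq G_{j-1}-G_j\preceq\lambda G_j^2.
\label{eq:res}
\end{equation}
Thus $u_{j-1}\le2u_j$ in all cases. We claim that if $\lambda$ is light, then
\begin{equation}
u_{j-1}\le\Bigl(1+\frac1{2\Lambda}\Bigr)u_j+4\,\p^T\bigl(G_{j-1}(\bz)-G_j(\bz)\bigr)\p.
\label{eq:step}
\end{equation}

Let $F$ be the convex conjugate of $f(\x)-\nabla f(\bz)^T\x+\lambda\Vert\x\Vert^2/2$. At $\z=\nabla f(\x)-\nabla f(\bz)+\lambda\x$ its Hessian is $G_j(\x)$. This Hessian is $1$-Lipschitz in $\z$ and has norm at most $1$. Also $\Vert\x\Vert\le\Vert\z\Vert\le3\kappa\Vert\x\Vert$.

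On $B(\rho_j)$ the function $\p^T\nabla^2F\,\p$ takes values in $[0,u_j]$. For any unit vector $\v$, Lemma~\ref{lem:light} shows that $\v^T\nabla^2F\,\v$ varies there by at most
$$2Q^{-1/3}(CC_1\Lambda^2)^2/\lambda\le\theta/\lambda,$$
provided that $C_0$ is large in terms of $C_1$. Both $u_j$ and $\theta/\lambda$ are at least $\eta$. We may therefore apply Lemma~\ref{lem:mixed} to the vectors $\sqrt{\eta\lambda/\theta}\,\v$ and $\sqrt{\eta/u_j}\,\p$, with $T=\rho_j/3$. Maximizing over $\v$, we find for $\x\in B(\rho_{j-1})$ that
$$\Vert(G_j(\x)-G_j(\bz))\p\Vert\le CC_1\Lambda^2\sqrt{\theta u_j/\lambda}.$$
For such $\x$, \eqref{eq:res} now yields
\begin{align*}
\p^TG_{j-1}(\x)\p&\le u_j+\lambda\Vert G_j(\x)\p\Vert^2\\
&\le u_j+2\lambda\Vert(G_j(\x)-G_j(\bz))\p\Vert^2+2\lambda\Vert G_j(\bz)\p\Vert^2\\
&\le\bigl(1+CC_1^2\Lambda^{4-C_1}\bigr)u_j+4\,\p^T\bigl(G_{j-1}(\bz)-G_j(\bz)\bigr)\p.
\end{align*}
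Since $\Lambda\ge2$, a large absolute $C_1$ gives \eqref{eq:step}. We then fix $C_0$.

Put $E=\p^TH(\bz)^{-1}\p$. Then $u_N\le1/\kappa\le E$. The additive terms in \eqref{eq:step} are nonnegative, and their sum over all $j$ telescopes to at most $4E$. Hence
$$u_0\le2^h\Bigl(1+\frac1{2\Lambda}\Bigr)^N\cdot5E\le5e\,2^hE.$$
Finally $H^{-1}\preceq2G_0$, and $10e<30$.
\end{proof}

\section{Relationship between CG and the heavy scales}
\label{sec:cg}

We now show that CG also pays for the heavy scales. The argument is a minimum-modulus estimate in the spirit of Wiener's criterion \cite{Ransford}.

Replacing each zero of the polynomial in \eqref{eq:k} by its modulus does not increase $|P|$ on $(0,\infty)$. So we may take
\begin{equation}
P(t)=\prod_{i=1}^k(1-t/\theta_i),\qquad\theta_i>0.
\label{eq:P}
\end{equation}

\begin{lemma}
\label{lem:count}
$h\le C\log Q\cdot\log(2k)$.
\end{lemma}

\begin{proof}
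Define the smoothed zero count $Z(\lambda)=\sum_i\lambda/(\lambda+\theta_i)$. It is increasing and at most $k$. We have $Z(1)\ge1/3$. This is clear if some $\theta_i\le2$. Otherwise $P(1)\le1/2$ implies $\sum_i1/\theta_i\ge1/2$, and $1/(1+\theta_i)\ge2/(3\theta_i)$.

Let $\gamma=2^{-22}$, $a=\lambda/Q^2$ and $b=\lambda Q^2$. We claim that $\lambda$ is light whenever $\Delta:=Z(b)-Z(a)\le\gamma Z(a)$.

Let $n_0$ count the zeros below $a$ and $n_1$ those in $[a,b]$, with multiplicity. A zero $\theta$ contributes $(b-a)/(\theta+ab/\theta+a+b)$ to $\Delta$. Since $b\ge5a$, this is at least $1/3$ for $\theta\in[a,b]$ and at least $b/(3\theta)$ for $\theta>b$. Therefore
$$n_1+\sum_{\theta_i>b}b/\theta_i\le3\Delta,\qquad Z(a)\le n_0+3\Delta.$$
It follows that $n_0\ge Z(a)/2>0$ and $3\Delta\le6\gamma n_0$.

Let $t\in S\cap[\lambda/(2Q),2\lambda Q]$ and $\rho=\lambda/(2Q)$. Since $Q$ is large,
$$\log|1-t/\theta|\ge
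\begin{cases}
1+\frac12\log Q,&\theta<a,\\
-4\log Q-\log^+(\rho/|t-\theta|),&a\le\theta\le b,\\
-b/\theta,&\theta>b.
\end{cases}$$
Add these inequalities over the zeros and use $\log|P(t)|<0$ to obtain
$$\sum_{\theta_i\in[a,b]}\log^+\frac{\rho}{|t-\theta_i|}\ge\Bigl(\frac{n_0}2-4n_1\Bigr)\log Q.$$
If $n_1=0$, then no such $t$ exists. Otherwise let $\nu$ be the normalized counting measure of the zeros in $[a,b]$. Then
$$U_{\nu,\rho}(t)\ge\Bigl(\frac1{12\gamma}-4\Bigr)\log Q\ge2^{17}\log Q.$$
This proves the claim.

Write $Q=2^q$. By telescoping,
$$\sum_{j\ge2q}\log\frac{Z(2^{j+2q})}{Z(2^{j-2q})}\le4q\log(3k).$$
Each heavy $2^j$ with $j\ge2q$ contributes more than $\log(1+\gamma)$ to this sum. Hence $h\le2q+4q\log(3k)/\log(1+\gamma)$.
\end{proof}

Since $\log Q\le C\log\Lambda$, Theorem~\ref{thm:heavy} and Lemma~\ref{lem:count} give our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every nonempty compact $S\subset(0,\infty)$, every $f\in\F(S,M)$ and all $\x,\y$ with $\Vert\x-\y\Vert\le R$,
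$$\nabla^2f(\y)\preceq\Lambda^{C\log(2k(S))}\,\nabla^2f(\x).$$
\end{theorem}

When $S$ is given as a union of clusters, the heavy scales can be counted directly.

\begin{theorem}
\label{thm:clusters}
There is an absolute constant $C$ with the following property. Let $S$ be the union of $m\ge0$ arbitrary intervals $[a_i,b_i]$ and any finite number of tight intervals $[c,(1+\delta)c]$. Suppose each octave $[t,2t]$ contains at most $q\ge1$ of the endpoints $c$, and $\delta\le\exp(-Cq\log^2\Lambda)$. Then every $f\in\F(S,M)$ satisfies \eqref{eq:stable} with
$$K=30\,\Lambda^{Cm}\prod_{i=1}^m\frac{b_i}{a_i}.$$
In particular, $K=30$ if all the intervals are tight.
\end{theorem}

\begin{proof}
Suppose $[\lambda/(2Q),2\lambda Q]$ meets no $[a_i,b_i]$. It meets $m'\le Cq\log Q$ tight intervals. If $m'=0$, then $\lambda$ is light. Otherwise let $\nu$ be uniform on their left endpoints. The left side of \eqref{eq:light} is then at least $\log(1/(4Q^2\delta))/m'$, so the assumption on $\delta$ makes $\lambda$ light.

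Every heavy $\lambda$ therefore lies in some $[a_i/(2Q),2Qb_i]$. Hence $2^h\le\prod_i(8Q^2b_i/a_i)$, and Theorem~\ref{thm:heavy} applies.
\end{proof}

\section{Optimality of the bounds}
\label{sec:sharp}

The first example below chains together logarithmic spirals of the kind used by John \cite{John61}. The second uses the classical inverse eigenvalue problem for a rank-one update.

\begin{theorem}
\label{thm:sharp}
(a) For all integers $\omega\ge m\ge2$ there are $S$, $M$, $R$ and $f\in\F(S,M)$ with $k\le2^m$ and $\Lambda\le\omega^C$, such that \eqref{eq:stable} requires
$$K\ge\omega^{m-1}\ge\Lambda^{c\log(2k)}.$$
Here $c>0$ is an absolute constant.

(b) If $S=\bigcup_{i=1}^m[a_i,b_i]$ with $0<a_1<b_1<\cdots<a_m<b_m$, then there are $M,R$ with $MR/\ell\le\kappa$ and an $f\in\F(S,M)$ such that \eqref{eq:stable} requires $K\ge\prod_ib_i/a_i$.
\end{theorem}

\begin{proof}
(a) Let $\delta=\omega^{-5}$ and $S=\bigcup_{j=0}^{m-1}[\omega^j,(1+\delta)\omega^j]$. On the $j$th interval, the polynomial $\prod_{i=0}^{m-1}(1-t/\omega^i)^{2^i}$ is bounded in modulus by
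$$\delta^{2^j}\prod_{i<j}\omega^{2(j-i)2^i}\le(\delta\omega^4)^{2^j}\le\tfrac12.$$
So $k\le2^m$.

Let $A_0$ be diagonal with entries $(1+\delta/2)\omega^i$, $i=0,\ldots,m-1$. For $j=0,\ldots,m-2$, let $A_j(\alpha)$ be $A_j$ conjugated by the rotation through the angle $\alpha$ in the plane of $\e_1$ and $\e_{j+2}$, and let $A_{j+1}=A_j(\pi/2)$. Each $A_j$ is diagonal with first entry $(1+\delta/2)\omega^j$. The two eigenvalues exchanged at each step have ratio $\omega$. Hence $\tilde A_j(\alpha)=A_j^{-1/2}A_j(\alpha)A_j^{-1/2}$ has eigenvalues in $[1/\omega,\omega]$, and its first three derivatives in $\alpha$ have norm $O(\omega)$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For $0<\eta<1$, put $t_j=(2\sqrt\kappa\,e^{1/\eta})^j$ and
$$f_j(\x)=\tfrac12\x^TA_j(\alpha)\x,\qquad\alpha=\chi\bigl(\eta\log(\Vert\z\Vert/t_j)\bigr),\qquad\z=A_j^{1/2}\x.$$
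The $i$th derivative of $\alpha$ in $\z$ is $O(\eta\Vert\z\Vert^{-i})$ for $i=1,2,3$, and it vanishes for $\Vert\z\Vert\le1$. So in the variable $\z$, the Hessian of $f_j$ is $\tilde A_j(\alpha)+O(\eta\omega)$ and its third derivative is $O(\eta\omega)$. Take $\eta$ to be a small absolute multiple of $\delta/\omega^2$. Then
$$(1-\delta/4)A_j(\alpha)\preceq\nabla^2f_j(\x)\preceq(1+\delta/4)A_j(\alpha).$$
By monotonicity of eigenvalues, the spectrum of $\nabla^2f_j$ lies in $S$.

The function $f_j$ equals $\x^TA_j\x/2$ for $\Vert\x\Vert\le t_j/\sqrt\kappa$, and $\x^TA_{j+1}\x/2$ for $\Vert\x\Vert\ge t_je^{1/\eta}$. The transition shells are disjoint, so the $f_j$ join to form a smooth $f\in\F(S,M)$ with $M=C\kappa^{3/2}$. Its Hessian is $A_0$ at the origin and $A_{m-1}$ at distance $R=t_{m-1}$. Testing \eqref{eq:stable} on $\e_1$ gives $K\ge\omega^{m-1}$. Finally, $\Lambda\le Cm(1/\eta+\log\kappa)\le C\omega^8$.

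(b) Let $A=\mathop{\rm diag}(a_i)$. Define $\v$ by $v_j^2=\prod_i(b_i-a_j)/\prod_{i\ne j}(a_i-a_j)$, which is positive by interlacing. Partial fractions give
$$1+\v^T(A-t)^{-1}\v=\prod_i\frac{b_i-t}{a_i-t}.$$
So $A+\v\v^T$ has eigenvalues $b_i$. Let $f(\x)=\x^TA\x/2+\phi(\v^T\x)$, where $\phi''(\xi)=\min(1,\max(0,\xi))$. Then $A\preceq H\preceq A+\v\v^T$, so the $i$th eigenvalue of $H$ lies in $[a_i,b_i]$.

Take $M=\Vert\v\Vert^3$ and $R=1/\Vert\v\Vert$, so that $MR=\sum_i(b_i-a_i)\le L$. Comparing the Hessians at $\bz$ and $\v/\Vert\v\Vert^2$ gives $K\ge1+\v^TA^{-1}\v=\prod_ib_i/a_i$.
\end{proof}

\section{Conjugate gradient for nonquadratic objectives}
\label{sec:alg}

The following algorithm is the truncated Newton method of Dembo and Steihaug \cite{DS} with a fixed inner iteration count. Like the hybrid in \cite{KV}, it needs only second-derivative information that automatic differentiation supplies at the cost of a few function evaluations. On a quadratic it is restarted CG.
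\begin{align*}
&\mbox{\bf Newton--CG}\\
&\x_0:=\mbox{arbitrary}\\
&\mbox{for }t:=0,1,2,\ldots\\
&\qquad\g:=\nabla f(\x_t)\\
&\qquad\d:=\mbox{the result of $k$ CG steps on $H(\x_t)\d=-\g$, started at $\bz$}\\
&\qquad\alpha:=\mbox{the first of $1,\tfrac12,\tfrac14,\ldots$ with }f(\x_t+\alpha\d)\le f(\x_t)+\tfrac\alpha2\g^T\d\\
&\qquad\x_{t+1}:=\x_t+\alpha\d\\
&\mbox{end}
\end{align*}
The inner loop stops early if it solves the system exactly. The passage from \eqref{eq:stable} to a linear rate follows \cite{KSJ}.

\begin{theorem}
\label{thm:alg}
Let $f\in\F(S,M)$, $R=\sqrt\kappa\,\Vert\nabla f(\x_0)\Vert/\ell$ and $0<\eps\le1/2$. Let $K\ge1$ satisfy \eqref{eq:stable}.

(a) Each iteration of Newton--CG uses one gradient, at most $k$ Hessian--vector products and $O(\log2K)$ function values. It multiplies $f(\x_t)-f(\x^*)$ by at most $1-3/(8K^2)$.

(b) Given $S$, $M$ and $K$, a deterministic method using only $O(kK^2\log(1/\eps))$ gradients finds $\x$ with $f(\x)-f(\x^*)\le\eps(f(\x_0)-f(\x^*))$.

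In particular, both methods reach this accuracy with $(2k)^{O(\log\Lambda)}\log(1/\eps)$ evaluations for every $S$. Under the hypotheses of Theorem~\ref{thm:clusters} with $m=0$, they need $O(k\log(1/\eps))$ evaluations.
\end{theorem}

\begin{proof}
Consider a point $\x\ne\x^*$ with $f(\x)\le f(\x_0)$. Write $H=H(\x)$, $\g=\nabla f(\x)$, $\d^*=-H^{-1}\g$ and $E=\Vert\d^*\Vert_H^2$, where $\Vert\d\Vert_H^2=\d^TH\d$. From
$$f(\x)-f(\x^*)\le\frac{\Vert\nabla f(\x_0)\Vert^2}{2\ell},\qquad\Vert\g\Vert^2\le2L(f(\x)-f(\x^*)),$$
we obtain $\Vert\x-\x^*\Vert\le R$ and $E\le\ell R^2$. For $\Vert\v\Vert\le R$, \eqref{eq:stable} gives
\begin{equation}
\frac{\Vert\v\Vert_H^2}{2K}\le f(\x+\v)-f(\x)-\g^T\v\le\frac{K\Vert\v\Vert_H^2}{2}.
\label{eq:model}
\end{equation}
The left inequality with $\v=\x^*-\x$ yields $f(\x)-f(\x^*)\le KE/2$.

(a) The CG iterate $\d$ is the $H$-orthogonal projection of $\d^*$ onto the Krylov space, and $\Vert\d-\d^*\Vert_H^2\le E/4$ by \eqref{eq:k}. Thus $-\g^T\d=\Vert\d\Vert_H^2\in[3E/4,E]$, and $\Vert\d\Vert\le R$. By \eqref{eq:model}, every $\alpha\le1/K$ passes the line-search test. The accepted step is therefore at least $1/(2K)$, and the decrease in $f$ is at least
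$$\frac{3E}{16K}\ge\frac{3}{8K^2}\bigl(f(\x)-f(\x^*)\bigr).$$

(b) With the zeros in \eqref{eq:P}, set $\d_0=\bz$ and $\d_i=\d_{i-1}-(\g+H\d_{i-1})/\theta_i$. Then $\d_k-\d^*=-P(H)\d^*$, which has $H$-norm at most $\sqrt E/2$.

Replace each product $H\d$ by $(\nabla f(\x+\tau\d)-\g)/\tau$. The error is at most $M\tau\Vert\d\Vert^2/2$, which can be made smaller than any prescribed $\zeta>0$ by the choice of $\tau$. The accumulated errors satisfy $e_i\le(1+L/\theta_i)e_{i-1}+\zeta/\theta_i$. We choose $\zeta$ so that $e_k\le\Vert\g\Vert/(4L)$.

Since $E\ge\Vert\g\Vert^2/L$, the computed vector $\d$ satisfies $\Vert\d-\d^*\Vert_H\le\frac34\sqrt E$. Hence $-\g^T\d\ge E/4$ and $\Vert\d\Vert_H^2\le4E$. By \eqref{eq:model}, the step $\d/(16K)$ decreases $f$ by at least
$$\frac{E}{128K}\ge\frac{f(\x)-f(\x^*)}{64K^2}.$$
It uses at most $k+1$ gradients, and repeating it proves (b).

The final assertions follow from Theorems~\ref{thm:main} and \ref{thm:clusters}.
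\end{proof}

Quadratics with spectrum in $S$ belong to $\F(S,M)$. So in the tight-cluster case, the $O(k)$ gradients used for a constant-factor reduction match Nemirovsky's lower bound up to an absolute constant.

Newton--CG can also be run without knowing $k$. At iteration $t$, take as many CG steps as the largest power of two dividing $t+1$. No iteration increases $f$, and at least one in every $2k$ consecutive iterations takes $k$ or more CG steps. The first $T$ iterations use $O(T\log2T)$ products, and $T=O(kK^2\log(1/\eps))$ suffices. This version uses none of $S$, $\ell$, $L$ or $M$.

\section{Conclusions}

For a function with a positive definite Lipschitz Hessian, the CG iteration count of the set of all Hessian eigenvalues bounds the relative variation of the Hessian. We have determined the worst case in terms of $k$ and $\Lambda$, up to a constant in the exponent. It follows that eigenvalue-based CG bounds, stated for a compact set $S$, extend globally to such functions when $k$ is replaced by $(2k)^{O(\log\Lambda)}$. The following questions remain open.
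\begin{itemize}
\item Theorem~\ref{thm:sharp} shows that the factor $\log\Lambda$ in the exponent is needed in \eqref{eq:stable}. It is not a lower bound for algorithms. Can some other first-order method achieve a cost polynomial in $k$ and $\Lambda$ for every $S$?
\item Is there a comparable bound for all $C^2$ functions, with no modulus of continuity for the Hessian?
\item Definition \eqref{eq:k} ignores multiplicities. It would be useful to allow a few eigenvalues that move freely, since these can break \eqref{eq:stable} while CG remains fast on each individual Hessian.
\end{itemize}

\end{document}
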